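\documentclass[10pt,journal,compsoc]{IEEEtran}

\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{repmain}{Theorem \ref{thm:main}}
\newtheorem*{reptight}{Lemma \ref{lemma:tight}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}

\begin{document}

\title{Pruning at Initialization --\\ A Bounded Sampling Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
A mask that is drawn before training should remain accurate after it.
Bar and Giryes proved a guarantee of this kind for linear models with Gaussian data: if training enlarges no weight by more than a factor $c$, then a sketching mask with $s$ samples, drawn from the initial weights $w^0$, has mean squared error at most $c^2\norm{w^0}_1^2/s$.
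We give a self-contained proof of a few lines, with the same constant.
It bounds the length of a single sample before taking any expectation, after which only orthogonality and the triangle inequality are needed.
The proof uses neither Gaussianity nor independence of the data, and it lets the trained weights depend on the data.
Its equality case shows that the constant is optimal.
\end{abstract}
}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\IEEEPARstart{R}{emoving} weights from a network before it is trained means choosing a mask without seeing the weights on which it will finally act.
The lottery ticket hypothesis \cite{frankle} suggests that good masks of this kind exist, and methods such as SNIP \cite{snip} and SynFlow \cite{synflow} look for them by scoring the initial weights.

Bar and Giryes \cite{bar} analyzed this problem for linear models by identifying the choice of a mask with the sampling step of randomized matrix multiplication \cite{dkm}.
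Their main result \cite[Theorem 4.4]{bar} concerns a mask that is sampled using the initial weights $w^0$ and Gaussian data, and is then applied to trained weights $w^\star$.
It bounds the mean squared error by $c^2\norm{w^0}_1^2/s$, where $s$ is the number of samples and $c=\max_k\abs{w^\star_k/w^0_k}$.
Their proof goes through three lemmas, a double sum over pairs of rows of the data, and the mean of the $\chi$ distribution.

In this work, we show that these computations can be dropped.
The pruned output is an average of $s$ rescaled rows of the data.
Each sampled row is divided by its probability, which is proportional to its length, so this length cancels.
Consequently, every sample lies in a ball of radius $cZ$, where $Z$ is the sum of the pruning scores.
This is the setting of Maurey's classical averaging argument \cite{pisier}.
The data then enter only through $Z$, which is linear in the row norms and is controlled by the triangle inequality.

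Our contributions are (i) a short proof of the main theorem of \cite{bar} that uses no auxiliary lemma; (ii) an extension, by the same proof, to all data with bounded second moments and to data-dependent trained weights; and (iii) a proof that the constant cannot be improved.

\section{Related Work}

The closest work is \cite{bar}, which contains the only published proof of the theorem that we know of.
It follows the analysis of Drineas, Kannan and Mahoney \cite{dkm}, in which the mean and variance of each entry of a sampled product are computed and then summed.
That analysis also covers nearly optimal sampling probabilities \cite[Section 4.2]{lectures}.
Our intermediate bound for fixed data can be deduced from that version, so we do not claim it as new.
Yet, such a deduction still rests on the entrywise computation, and it adds a comparison with the optimal probabilities for $w^\star$.

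The averaging step that we use is due to Maurey \cite{pisier}; see \cite[Appetizer]{vershynin} for its Euclidean form.
It takes one line, and we prove it in place.
Shalev-Shwartz, Srebro and Zhang \cite{ssz} used sampling of this kind to sparsify a known linear predictor of small $\ell_1$ norm.

The fact that sampling in proportion to length gives bounded samples is also known.
It is used for tail bounds in matrix multiplication \cite{dkm,hsu}.
Sampling in proportion to an upper bound on each term is the idea behind sensitivity sampling \cite{langberg}, which Baykal et al.\ \cite{baykal} applied to pruning trained networks.

Our tools are therefore classical.
What we add is the observation that the scores at initialization, multiplied by $c$, are such upper bounds for the trained model, and that using them first removes the computations in \cite{bar}.

\section{Sampling and Pruning at Initialization}
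\label{sec:setting}

{\bf Notations.}
The data form a matrix $X\in\R^{d\times n}$ with one example in each column.
We regard its $k$th row $X_{(k)}$ as a vector in $\R^n$, so that $X^Tw=\sum_k w_kX_{(k)}$.
We write $\norm{\cdot}$ for the Euclidean norm, $\odot$ for the entrywise product and $e_k$ for the $k$th standard basis vector.
The expectation $\E_m$ is over the mask with $X$ fixed, and $\E$ is over both the data and the mask.
For a random scalar or vector $V$, let $\norm{V}_{L^2}=(\E\norm{V}^2)^{1/2}$.

{\bf Problem statement.}
Given initial weights $w^0\in\R^d$, define the total score and the sampling probabilities by
\begin{align}\label{eq:prob}
  Z=\sum_{k=1}^d\abs{w^0_k}\,\norm{X_{(k)}},\qquad
  p^0_k=\frac{\abs{w^0_k}\,\norm{X_{(k)}}}{Z}.
\end{align}
Given $X$, draw indices $i_1,\dots,i_s$ independently from $p^0$ and set
\begin{align}\label{eq:mask}
  m=\frac1s\sum_{t=1}^s\frac{e_{i_t}}{p^0_{i_t}}.
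\end{align}
This is the output of \cite[Algorithm 1]{bar}, and it has at most $s$ non-zero entries.
In the degenerate case $Z=0$ we set $m=0$.
The task is to bound the distance between the trained output $X^Tw^\star$ and its pruned version $X^T(w^\star\odot m)$.

{\bf Connecting pruning and averaging.}
By \eqref{eq:mask} and linearity, the pruned output is a sample mean:
\begin{align}\label{eq:average}
  X^T(w^\star\odot m)=\frac1s\sum_{t=1}^sY_t,\qquad
  Y_t=\frac{w^\star_{i_t}X_{(i_t)}}{p^0_{i_t}}.
\end{align}

\section{Pruning Approximation Error}
\label{sec:error}

We now state the bound, assuming only what its proof uses.
Complete proofs appear in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:main}
Let $X\in\R^{d\times n}$ be random with $\E\norm{X_{(k)}}^2\le1$ for all $k$.
Fix $w^0\in\R^d$, $c\ge0$ and $s\in\mathbb{Z}^+$.
Let $w^\star\in\R^d$, which may be a function of $X$, satisfy $\abs{w^\star_k}\le c\abs{w^0_k}$ for all $k$.
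Then the mask \eqref{eq:mask} satisfies
\begin{align*}
  \E\norm{X^Tw^\star-X^T(w^\star\odot m)}^2\le\frac{c^2}{s}\norm{w^0}_1^2.
\end{align*}
\end{theorem}

If the entries of $X$ are i.i.d.\ $\mathcal N(0,1/n)$, then $\E\norm{X_{(k)}}^2=1$.
Taking a fixed $w^\star$ and $c=\max_k\abs{w^\star_k/w^0_k}$ thus gives exactly \cite[Theorem 4.4]{bar}, where the joint expectation is denoted $\E_X$.

The whole proof is the chain
\begin{align*}
  &\norm{X^Tw^\star-X^T(w^\star\odot m)}_{L^2}\\
  &\qquad\le\frac{\norm{Y_1}_{L^2}}{\sqrt s}
  \le\frac{c\,\norm{Z}_{L^2}}{\sqrt s}
  \le\frac{c\,\norm{w^0}_1}{\sqrt s}.
\end{align*}
The first step is the orthogonality of independent centered samples.
The second is the bound $\norm{Y_1}\le cZ$, which holds for every draw.
The third is the triangle inequality.

Table~\ref{table:compare} compares this with the original proof.
The saving comes from the order of the steps.
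In \cite{bar}, the ratio $c$ is used last, so an expression that couples $w^0$, $w^\star$ and pairs of rows has to be derived and then integrated.
When $c$ is used first, that expression never arises, and neither do the assumptions used to integrate it.

\begin{table}[t]
\centering
\begin{tabular}{p{0.52\linewidth}p{0.36\linewidth}}
\toprule
Step in \cite{bar} & Here\\
\midrule
Mean and variance of each output entry (Lemmas B.1, B.2) & Mean and variance of one vector average\\[2pt]
Error as a double sum over rows (Lemma 4.3) & $\norm{Y_t}\le cZ$\\[2pt]
Splitting off the diagonal, and factoring the rest by independence & Triangle inequality\\[2pt]
Mean of the $\chi$ distribution, and a bound on a ratio of Gamma functions & Not needed\\[2pt]
Recombining the two sums & Not needed\\
\bottomrule
\end{tabular}
\caption{The steps of the original proof and what replaces them.}
\label{table:compare}
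\end{table}

Next, we check how much the short argument gives away.
When all the weights change in magnitude by the same factor, $\norm{Y_t}\le cZ$ is an equality and the error can be read off exactly.

\begin{lemma}\label{lemma:tight}
Let $X$ have i.i.d.\ $\mathcal N(0,1/n)$ entries, and let $w^0,w^\star$ be fixed with $\abs{w^\star_k}=c\abs{w^0_k}$ for all $k$.
Then the mask \eqref{eq:mask} satisfies
\begin{align*}
  &\E\norm{X^Tw^\star-X^T(w^\star\odot m)}^2\\
  &\qquad=\kappa_n\,\frac{c^2}{s}\left(\norm{w^0}_1^2-\norm{w^0}^2\right),
\end{align*}
where $\kappa_n=(\E\norm{X_{(1)}})^2\ge n/(n+2)$.
\end{lemma}

For $w^0=w^\star=(1,\dots,1)$, the error is $\kappa_n(1-1/d)$ times the bound of Theorem~\ref{thm:main}.
Letting $n$ and $d$ grow shows that no smaller absolute constant is possible, even for Gaussian data.

Note that the $\ell_1$ norm is needed already at initialization.
For the same vectors with $d=5$, the error is at least $20/(3s)$, which exceeds $\norm{w^0}^2/s=5/s$.
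Hence the bound $\norm{w^0}^2/s$ in \cite[Lemma 4.2]{bar} does not hold as stated, and it should read $\norm{w^0}_1^2/s$.
The main theorem of \cite{bar} does not depend on that lemma.

\section{Conclusion and Future Work}
The error bound for pruning at initialization follows from one property of the sketching mask: each of its samples has length at most $c$ times the total initial score.
Using this property first shortens the proof and leaves a second moment bound as the only assumption on the data.

{\bf Limitation.}
As in the original theorem, the model is linear, the same matrix $X$ is used for drawing the mask and for measuring the error, and $w^\star$ does not depend on the sampled indices.
Weights that are trained under the realized mask need a different argument, which we leave open.
We have not revisited the neural tangent kernel bound or the experiments of \cite{bar}.

\appendices

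\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{repmain}
Let $X\in\R^{d\times n}$ be random with $\E\norm{X_{(k)}}^2\le1$ for all $k$.
Fix $w^0\in\R^d$, $c\ge0$ and $s\in\mathbb{Z}^+$.
Let $w^\star\in\R^d$, which may be a function of $X$, satisfy $\abs{w^\star_k}\le c\abs{w^0_k}$ for all $k$.
Then the mask \eqref{eq:mask} satisfies
\begin{align*}
  \E\norm{X^Tw^\star-X^T(w^\star\odot m)}^2\le\frac{c^2}{s}\norm{w^0}_1^2.
\end{align*}
\end{repmain}

\begin{proof}
Fix $X$.
An index with score $\abs{w^0_k}\norm{X_{(k)}}=0$ has $w^\star_kX_{(k)}=0$ and can be ignored; in particular, the error vanishes if $Z=0$.
Otherwise, the pruned output is the average of the i.i.d.\ vectors $Y_t=w^\star_{i_t}X_{(i_t)}/p^0_{i_t}$.
Their mean is $\mu=\sum_kw^\star_kX_{(k)}=X^Tw^\star$, and by \eqref{eq:prob},
\begin{align}\label{eq:ball}
  \norm{Y_t}=\frac{\abs{w^\star_{i_t}}}{\abs{w^0_{i_t}}}\,Z\le cZ.
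\end{align}
Independence gives $\E_m\langle Y_t-\mu,Y_u-\mu\rangle=0$ for $t\ne u$, so
\begin{align}\label{eq:variance}
  \E_m\Big\lVert\frac1s\sum_{t=1}^s(Y_t-\mu)\Big\rVert^2
  =\frac{\E_m\norm{Y_1}^2-\norm{\mu}^2}{s}\le\frac{c^2Z^2}{s}.
\end{align}
Now average over $X$. The claim follows because, by the triangle inequality in $L^2$,
\[
  \norm{Z}_{L^2}\le\sum_{k=1}^d\abs{w^0_k}\,\norm{X_{(k)}}_{L^2}\le\norm{w^0}_1.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lemma:tight}}
This lemma serves only to show that the bound is tight.

\begin{reptight}
Let $X$ have i.i.d.\ $\mathcal N(0,1/n)$ entries, and let $w^0,w^\star$ be fixed with $\abs{w^\star_k}=c\abs{w^0_k}$ for all $k$.
Then the mask \eqref{eq:mask} satisfies
\begin{align*}
  &\E\norm{X^Tw^\star-X^T(w^\star\odot m)}^2\\
  &\qquad=\kappa_n\,\frac{c^2}{s}\left(\norm{w^0}_1^2-\norm{w^0}^2\right),
\end{align*}
where $\kappa_n=(\E\norm{X_{(1)}})^2\ge n/(n+2)$.
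\end{reptight}

\begin{proof}
Here \eqref{eq:ball} is an equality, so by the identity in \eqref{eq:variance} the error equals $(c^2\,\E Z^2-\E\norm{\mu}^2)/s$.
The rows are i.i.d.\ and centered, with $\E\norm{X_{(k)}}^2=1$.
Expanding the squares therefore gives
\begin{align*}
  \E\norm{\mu}^2&=\norm{w^\star}^2=c^2\norm{w^0}^2,\\
  \E Z^2&=\norm{w^0}^2+\kappa_n\left(\norm{w^0}_1^2-\norm{w^0}^2\right),
\end{align*}
and the formula follows.
Finally, let $r=\norm{X_{(1)}}$.
Since $nr^2$ is $\chi^2$ with $n$ degrees of freedom, $\E r^4=1+2/n$.
H\"older's inequality yields
\[
  1=(\E r^2)^3\le(\E r)^2\,\E r^4=\kappa_n\,\frac{n+2}{n}.\qedhere
\]
\end{proof}

\end{document}
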